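# A Gradient Neural Network Without Spurious Equilibria for Solving Monotone SOCCVI Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient neural networks for the second-order cone constrained variational inequality (SOCCVI) can stop at nonsolutions, even on strongly monotone problems. We construct an explicit energy function that excludes this whenever the mapping is monotone, the equalities are affine, and the cone constraints are convex. The network is autonomous, needs no problem-dependent tuning, and may start at any state with a positive smoothing variable. If a Karush–Kuhn–Tucker (KKT) point exists, the KKT error is $O(\sqrt{\log t/t})$. Up to the logarithm, this is the best worst-case rate for gradient networks whose energy is at most quadratic in the error. If the data are also semialgebraic, every trajectory converges to one KKT point, even when the KKT set is unbounded. The energy decays at a uniform exponential rate near a KKT point if and only if a local error bound holds there; neither strict complementarity nor uniqueness is needed. We also obtain tracking bounds for time-varying problems with nonempty, uniformly bounded KKT sets.**

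***Index Terms*—Error bound, global convergence, merit function, metric projector, neural network, second-order cone (SOC), variational inequality (VI).**

## I. Introduction

Equilibrium and optimization models in engineering and economics often take the form of VIs [1]. In this article, we seek $x\in C$ such that

$$\langle F(x),x'-x\rangle\ge0\quad\forall x'\in C,\qquad C=\{x\in\mathbb R^n\mid h(x)=0,\ -g(x)\in\mathcal K\}.\tag{1}$$

Here $F:\mathbb R^n\to\mathbb R^n$ is $C^1$, while $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. Problem (1) is the SOCCVI when $\mathcal K$ is a product of $p$ SOCs. We allow any closed, convex, pointed cone with nonempty interior, and denote its dual by $\mathcal K^*$. The following is assumed throughout.

*Assumption 1:* $F$ is monotone, $h$ is affine, and $\langle\lambda,g(\cdot)\rangle$ is convex for every $\lambda\in\mathcal K^*$.

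Convex SOC and semidefinite programs are special cases. With $L(x,\mu,\lambda)=F(x)+\nabla h(x)\mu+\nabla g(x)\lambda$, the KKT system is

$$L(x,\mu,\lambda)=0,\qquad h(x)=0,\qquad \mathcal K^*\ni\lambda\perp-g(x)\in\mathcal K.\tag{2}$$

Let $\Sigma$ be the set of its solutions $w=(x,\mu,\lambda)\in\mathbb R^N$, where $N=n+l+m$. The $x$-part of every such point solves (1).

The neural approach of Hopfield and Tank [2] lets a circuit descend an energy function. For the SOCCVI, energies have been built from the Fischer–Burmeister (FB) function [3], from discrete-type complementarity functions [4], and from the smoothed metric projector [5]. In the last work, Sun, Fu, Alcantara, and Chen derive local exponential stability from a second-order condition, strict complementarity, and nondegeneracy. Their experiments stress insensitivity to the initial state. That property does not hold in general: Section V gives a strongly monotone problem on an interval for which their energy has spurious local minimizers.

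This difficulty is familiar in the theory of merit functions. Stationary points of the FB merit function solve monotone complementarity problems [6], [7], but (2) has two further obstacles. The variables $x$ and $\mu$ are free, and $L(\cdot,\mu,\lambda)$ need not be monotone when $\lambda\notin\mathcal K^*$. Existing remedies constrain the multipliers and impose regularity [8], change the merit function during the computation [9], or use a gap function over a compact feasible set [10]. Other methods obtain global convergence for monotone problems by giving up energy descent [11], [12]. Exponential stability results for projection networks, including the recent one in [13], typically assume strong monotonicity.

We show that one fixed energy suffices, with the same state variables as in [5]. Our contributions are as follows.

1) The energy $\Psi$ satisfies $\|\nabla\Psi(z)\|\ge2\Psi(z)/\sqrt{1+\|z\|^2}$ throughout its state space. For the SOCCVI, this also gives an unconstrained $C^1$ merit function whose stationary points all solve (2).
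2) The condition $\Sigma\ne\emptyset$ alone gives a nearly optimal rate for the KKT error. If the data and the smoothing are definable, for instance semialgebraic, it also gives convergence of the state.
3) Local exponential stability of the energy is equivalent to a local error bound. Under the nonsingularity hypothesis of [5], convergence is exponential from every initial state.
4) For time-varying problems with nonempty, uniformly bounded KKT sets, the asymptotic KKT error is $O(\rho^{-1/3})$ in the gain $\rho$. It is $O(\rho^{-1})$ under a uniform error bound.

Several ingredients are borrowed. Evaluating $L$ at a projected multiplier is the augmented Lagrangian device of Rockafellar [14], and a barrier version is used for smoothing Newton methods in [15]. Barrier smoothing of general projectors appears in [16]. Our test direction is modeled on the descent direction for the gap function in [10], and the length estimate in Theorem 3 uses the method of Kurdyka and D'Acunto [17], [18]. To our knowledge, the energy function and its gradient inequality are new.

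Section II develops the estimates for the smoothed projector. Section III introduces the network and proves the global results, and Section IV characterizes exponential stability. Section V treats tracking and compares the network with other models.

## II. Preliminaries

We write $J$ for a Jacobian, $\nabla$ for its transpose, and $\|v\|_H=\langle v,Hv\rangle^{1/2}$.

Fix a $\nu$-logarithmically homogeneous self-concordant barrier $B$ for $\mathcal K^*$. Such a barrier always exists, and $\nu\ge1$. For $\lambda\in\operatorname{int}\mathcal K^*$, the matrix $H=\nabla^2B(\lambda)$ is positive definite, and the following standard relations hold [19, Ch. 2]:

$$H\lambda=-\nabla B(\lambda)\in\mathcal K,\qquad\|\lambda\|_H^2=\nu,\tag{3}$$

$$\|\lambda'\|_H\le\langle-\nabla B(\lambda),\lambda'\rangle\quad(\lambda'\in\mathcal K^*),\qquad \|s'\|_{H^{-1}}\le\langle s',\lambda\rangle\quad(s'\in\mathcal K).\tag{4}$$

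The last inequality expresses the inclusion of the Dikin ellipsoid in $\mathcal K^*$.

Put $c=\nu/8$. Define $\Phi(0,u)=\Pi_{\mathcal K^*}(u)$ and, for $\varepsilon>0$,

$$\Phi(\varepsilon,u)=\arg\min_\lambda\Big\{\tfrac12\|\lambda-u\|^2+\tfrac{\varepsilon^2}{8}B(\lambda)\Big\}.$$

By the implicit function theorem, $\Phi$ is $C^2$ for $\varepsilon>0$. For a product of SOCs, we take $B(\lambda)=-\sum_{i=1}^p\log(\lambda_{i0}^2-\|\bar\lambda_i\|^2)$. Then $c=p/4$ and, in Jordan algebra notation,

$$\Phi(\varepsilon,u)=\tfrac12\big(u+\sqrt{u^2+\varepsilon^2e}\big).$$

This is the smoothed projector used in [5].

*Lemma 1:* Let $\varepsilon>0$, $\hat\lambda=\Phi(\varepsilon,u)$, $\hat s=\hat\lambda-u$, and $D=J_u\Phi(\varepsilon,u)$. Then $D$ is symmetric and $0\prec D\prec I$. With $|v|_D=\langle v,D(I-D)v\rangle^{1/2}$, the following hold for all $v\in\mathbb R^m$.

1) $\hat\lambda\in\mathcal K^*$, $\hat s\in\mathcal K$, $\langle\hat\lambda,\hat s\rangle=c\varepsilon^2$, and $\|\hat\lambda-\Phi(0,u)\|\le\sqrt c\,\varepsilon$.
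2) $|\langle v,\partial_\varepsilon\Phi(\varepsilon,u)\rangle|\le2\sqrt c\,|v|_D$.
3) Suppose $\mathcal K^*\ni\lambda'\perp s'\in\mathcal K$. Put $u'=\lambda'-s'$ and $\xi=\hat\lambda-\lambda'-D(u-u')$. Then
$$|\langle v,\xi\rangle|\le|v|_D\big(2\nu\varepsilon+\|u-u'\|^2/\varepsilon\big).$$

*Proof:* Let $\tau=\varepsilon^2/8$ and $H=\nabla^2B(\hat\lambda)$. The optimality condition is $\hat\lambda+\tau\nabla B(\hat\lambda)=u$. By (3),

$$\hat s=\tau H\hat\lambda\in\mathcal K,\qquad\langle\hat\lambda,\hat s\rangle=\nu\tau=c\varepsilon^2,\qquad\|\hat s\|_{H^{-1}}=\tau\sqrt\nu.$$

For every complementary pair $(\lambda',s')$,

$$0\le\langle\hat s,\lambda'\rangle+\langle s',\hat\lambda\rangle=\nu\tau-\langle\hat\lambda-\lambda',\hat s-s'\rangle.\tag{5}$$

Take $\lambda'=\Phi(0,u)$ and $s'=\lambda'-u$. Then $\hat s-s'=\hat\lambda-\lambda'$, so (5) completes the proof of 1).

Differentiating the optimality condition gives $D=(I+\tau H)^{-1}$ and $\partial_\varepsilon\Phi=2D\hat s/\varepsilon$. Since $D(I-D)=\tau DHD$, every vector $b$ satisfies

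$$|\langle v,Db\rangle|\le\|Dv\|_H\|b\|_{H^{-1}}=\tau^{-1/2}|v|_D\|b\|_{H^{-1}}.\tag{6}$$

The choice $b=2\hat s/\varepsilon$ proves 2).

For 3), we have $\xi=Db$ with $b=2\hat s-\tau H\lambda'-s'$. Use (4), (5), and the inequality $-\langle a,a'\rangle\le\|a-a'\|^2/4$ to obtain

$$\|b\|_{H^{-1}}\le2\tau\sqrt\nu+\langle\hat s,\lambda'\rangle+\langle s',\hat\lambda\rangle\le3\nu\tau+\tfrac14\|u-u'\|^2.$$

Now apply (6). ■

For Theorem 3, "definable" means definable in one fixed o-minimal structure on the real field [20]. One such structure contains all semialgebraic functions, the exponential, and the restrictions of analytic functions to compact boxes. Compositions and derivatives of definable maps are definable. We use three further facts from [20].

1) A definable family of nonempty sets has a definable selection.
2) Outside a finite set, a definable function of one variable is $C^1$ and is locally either constant or strictly monotone.
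3) The cardinalities in a definable family of finite sets are uniformly bounded.

## III. Model and Stability Analysis

### A. The Model

The state is $z=(\varepsilon,w)$, and the state space is $\Omega=(0,\infty)\times\mathbb R^N$. For $\varepsilon\ge0$, put $u=\lambda+g(x)$, $\hat\lambda=\Phi(\varepsilon,u)$, $\hat s=\hat\lambda-u$, and

$$A(z)=\begin{pmatrix}L(x,\mu,\hat\lambda)\\-h(x)\\ \lambda-\hat\lambda\end{pmatrix},\qquad R(z)=\varepsilon+\|A(z)\|.$$

The last block is the smoothed natural residual of [5]. The essential change is that $L$ is evaluated at $\hat\lambda$. We have $A(0,w)=0$ if and only if $w\in\Sigma$.

We call $R$ the *KKT error*. Indeed, $\hat\lambda$ and $\hat s$ lie in their cones, their inner product is $c\varepsilon^2$, and the last block of $A$ equals $-g(x)-\hat s$.

On $\Omega$, define

$$\gamma=\langle A(z),w\rangle+c\varepsilon^2,\qquad E=\gamma+\sqrt{\gamma^2+\|A(z)\|^2},\qquad W=\varepsilon+\frac{E^2}{\varepsilon},\qquad\Psi=\tfrac12W^2.\tag{7}$$

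The neural network is

$$\frac{dz}{dt}=-\rho\nabla\Psi(z),\qquad z(0)=z_0\in\Omega,\tag{8}$$

where $\rho>0$ is any gain.

If $A(z)=0$, then $\gamma>0$. Hence $E$ is positive and $C^1$ on all of $\Omega$, and (8) has local solutions. Our results concern every maximal solution. Solutions are unique if $JF$ and the second derivatives of $g$ are locally Lipschitz.

The circuit uses $n+l+m+1$ integrators, as does that of [5]. For the SOCCVI, its right-hand side is explicit; see (11) and (13) below.

### B. The Gradient Inequality

Write $V=J_wA(z)$, $G=Jg(x)$, and $M=J_xL(x,\mu,\hat\lambda)$. For $d=(d_x,d_\mu,d_\lambda)$,

$$Vd=\begin{pmatrix}Md_x+\nabla h\,d_\mu+G^{\mathrm T}D(d_\lambda+Gd_x)\\-\nabla h^{\mathrm T}d_x\\d_\lambda-D(d_\lambda+Gd_x)\end{pmatrix}.\tag{9}$$

The next lemma shows that monotonicity holds jointly in $w$ and the smoothing variable.

*Lemma 2:* Let $z\in\Omega$, $d\in\mathbb R^N$, $\delta\in\mathbb R$, and $v=Gd_x-d_\lambda$. Then

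$$\langle d,Vd\rangle\ge|v|_D^2,\qquad c\delta^2+\delta\langle d,\partial_\varepsilon A\rangle+\langle d,Vd\rangle\ge0.\tag{10}$$

Consequently, $T(z)=(c\varepsilon,A(z))$ is monotone on the closure of $\Omega$.

*Proof:* Put $q=Gd_x$. From (9),

$$\begin{aligned}\langle d,Vd\rangle&=\langle d_x,Md_x\rangle+\langle q,Dq\rangle+\langle d_\lambda,(I-D)d_\lambda\rangle\\&=\langle d_x,Md_x\rangle+|v|_D^2+\|Dq+(I-D)d_\lambda\|^2.\end{aligned}$$

The first term is nonnegative by Assumption 1, since $\hat\lambda\in\mathcal K^*$. This proves the first inequality.

Next, $\langle d,\partial_\varepsilon A\rangle=\langle v,\partial_\varepsilon\Phi\rangle$. By Lemma 1, the second expression in (10) is at least $(\sqrt c\,|\delta|-|v|_D)^2$. Thus $JT$ is positive semidefinite on the convex set $\Omega$, and $T$ is continuous on its closure. ■

In particular, $A(0,\cdot)$ is continuous and monotone. Minty's lemma [1] gives

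$$\Sigma=\{w\mid\langle A(0,w'),w'-w\rangle\ge0\ \ \forall w'\in\mathbb R^N\},$$

so $\Sigma$ is closed and convex.

*Theorem 1:* For $z\in\Omega$, let $d=w+A(z)/E$ and $y=(\varepsilon,d)$. Then

$$\langle\nabla\Psi(z),y\rangle\ge2\Psi(z),\qquad\|y\|^2\le1+\|z\|^2.$$

In particular, $\|\nabla\Psi(z)\|\ge2\Psi(z)/\sqrt{1+\|z\|^2}>0$, and (8) has no equilibrium in $\Omega$.

*Proof:* Let $\omega=\sqrt{\gamma^2+\|A\|^2}=E-\gamma$. Differentiating the identity $E^2=2E\gamma+\|A\|^2$ gives

$$\nabla_wE=\frac E\omega\big(A+V^{\mathrm T}d\big),\qquad\partial_\varepsilon E=\frac E\omega\big(2c\varepsilon+\langle d,\partial_\varepsilon A\rangle\big).\tag{11}$$

The same identity yields

$$\omega=\frac{E^2+\|A\|^2}{2E}\ge\frac E2,\qquad\langle A,d\rangle=\omega-c\varepsilon^2.\tag{12}$$

By (10) with $\delta=\varepsilon$,

$$\langle\nabla E,y\rangle=\frac E\omega\Big(\omega+c\varepsilon^2+\varepsilon\langle d,\partial_\varepsilon A\rangle+\langle d,Vd\rangle\Big)\ge E.$$

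From now on, write $k=E/\varepsilon$. Then

$$W=\varepsilon(1+k^2),\qquad\nabla_wW=2k\nabla_wE,\qquad\partial_\varepsilon W=1-k^2+2k\,\partial_\varepsilon E.\tag{13}$$

Therefore $\langle\nabla W,y\rangle\ge2kE+(1-k^2)\varepsilon=W$. Multiplying by $W$ proves the first assertion. Finally,

$$\|y\|^2-\|z\|^2=\frac{2E\langle A,w\rangle+\|A\|^2}{E^2}\le\frac{2E\gamma+\|A\|^2}{E^2}=1.\qquad■$$

The gap function of a monotone map $A$ over the ball of radius $b$ is $\langle A,w\rangle+b\|A\|$. It has a similar descent property [10], but the ball must be known to contain a solution. The function $E$ needs no such radius.

When $\Sigma\ne\emptyset$, let $w^*$ be its element of least norm, and put

$$\kappa=\|w^*\|+\sqrt{1+\|w^*\|^2}.$$

*Lemma 3:* The following hold.

1) $\nabla E$ is bounded on bounded subsets of $\Omega$.
2) If $\Sigma\ne\emptyset$, then $\|A\|\le\kappa E$ and $R\le2\kappa W$ on $\Omega$.
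3) If $\Sigma$ is nonempty and bounded, then every sublevel set of $W$ is bounded.

*Proof:* By Lemma 1, $A$, $V$, and $\partial_\varepsilon A$ are bounded on bounded sets. So is $d$, by Theorem 1. Since $E/\omega\le2$, formula (11) proves 1).

Monotonicity of $T$ between $z$ and $(0,w^*)$ gives $\gamma\ge\langle A,w^*\rangle\ge-\|w^*\|\|A\|$. Since $E$ is nondecreasing in $\gamma$, we get $E\ge\|A\|/\kappa$. Also, $\varepsilon\le W$, $E\le W/2$, and $\kappa\ge1$. This proves 2).

For 3), suppose that $W(z_j)$ is bounded and $\|z_j\|\to\infty$. Then $\varepsilon_j$ and $A(z_j)$ are bounded, and $\gamma(z_j)\le E(z_j)/2$ is bounded above. We may assume that $w_j/\|w_j\|\to a$. For each $w'$, monotonicity of $T$ gives

$$\langle A(0,w'),w_j-w'\rangle\le\gamma(z_j)-\langle A(z_j),w'\rangle.$$

Divide by $\|w_j\|$ and pass to the limit to obtain $\langle A(0,w'),a\rangle\le0$. By Minty's description of $\Sigma$, the ray $w^*+\mathbb R_+a$ lies in $\Sigma$. This contradicts boundedness. ■

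The solutions lie on the boundary $\varepsilon=0$ of $\Omega$. A change of variables gives a merit function on the whole space.

*Corollary 1:* Let $\mathcal K$ be a product of SOCs, and let

$$r(w)=\big\|\big(L(w),\,h(x),\,\phi_{\rm FB}(-g(x),\lambda)\big)\big\|,\qquad \phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b.$$

Define $\Theta(\sigma,w)=\Psi(\exp(\sigma)r(w),w)$ for $w\notin\Sigma$, and $\Theta(\sigma,w)=0$ for $w\in\Sigma$. Then $\Theta$ is $C^1$ on $\mathbb R^{1+N}$ and is comparable to $r^2$ on bounded sets. Its set of stationary points is exactly $\mathbb R\times\Sigma$.

*Proof:* The function $\|\phi_{\rm FB}\|^2$ is $C^1$ [7]. The map $\phi_{\rm FB}$ is Lipschitz [21], and its norm is comparable to that of the natural residual [22]. Off $\mathbb R\times\Sigma$, the substitution is therefore a local $C^1$ diffeomorphism, and Theorem 1 gives $\nabla\Theta\ne0$.

On a bounded set, put $\varepsilon=\exp(\sigma)r(w)$. Then $\|A(0,w)\|=O(\varepsilon)$, so $\|A(\varepsilon,w)\|=O(\varepsilon)$ by Lemma 1, and $k$ is bounded. By (13) and Lemma 3, $W$ is comparable to $r$ and $\nabla W$ is bounded. Hence $\Theta$ is comparable to $r^2$, and $\nabla\Theta=O(r)$ off $\mathbb R\times\Sigma$. Since $r$ is locally Lipschitz, $\Theta$ is $C^1$ with zero gradient on $\mathbb R\times\Sigma$. ■

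### C. Global Convergence

*Theorem 2:* Let $z(t)$ be any trajectory of (8).

1) It exists and stays in $\Omega$ for all $t\ge0$, and $W(z(t))\to0$. All its accumulation points belong to $\{0\}\times\Sigma$. In particular, $\|z(t)\|\to\infty$ if $\Sigma=\emptyset$.
2) If $\Sigma\ne\emptyset$, then for all $t>0$,
$$R(z(t))^2\le\frac{4\kappa^2}{\rho t}\Big(1+\|z_0\|^2+\frac{\kappa^2}{2}\log\big(1+\rho t\,W(z_0)^2\big)\Big).\tag{14}$$
3) Suppose that the trajectory is bounded, as it is when $\Sigma$ is nonempty and bounded. Then $\operatorname{dist}(w(t),\Sigma)\to0$, $R(z(t))=O(t^{-1/2})$, and $\|\dot z(t)\|=O(R(z(t)))$.

*Proof:* Since $\dot\Psi=-\|\dot z\|^2/\rho$, the Cauchy–Schwarz inequality gives

$$\int_{t_1}^{t_2}\|\dot z\|\,dt\le\sqrt{\rho(t_2-t_1)\Psi(z(t_1))}.\tag{15}$$

Thus $z$ is bounded on each finite interval of existence. On such an interval, let $\Lambda$ bound $\|\nabla E\|$, and put $k_0=2\Lambda+1$. By (13),

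$$\dot\varepsilon=-\rho\varepsilon(1+k^2)\big(1-k^2+2k\,\partial_\varepsilon E\big).$$

This is positive when $k>k_0$, and is at least $-\rho(1+k_0^2)(1+2\Lambda k_0)\varepsilon$ otherwise. Hence $\varepsilon$ cannot approach zero in finite time, and the trajectory exists for all $t\ge0$.

By Theorem 1,

$$\frac d{dt}\frac1\Psi\ge\frac{4\rho}{1+\|z\|^2}.\tag{16}$$

By (15), $\|z(t)\|^2=O(1+t)$, so the right-hand side is not integrable on $[0,\infty)$. Thus $W\to0$, and with it $\varepsilon\to0$ and $E\to0$. Along any bounded sequence $z(t_j)$ with $t_j\to\infty$, we then have $\|A\|^2=E^2-2E\gamma\to0$. This proves 1).

If $\Sigma\ne\emptyset$, Lemma 3 gives $\|y-z\|\le\kappa$. Theorem 1 therefore implies

$$\frac d{dt}\frac{\|z\|^2}{2}=\langle\dot z,y\rangle+\langle\dot z,z-y\rangle\le-2\rho\Psi+\kappa\|\dot z\|.\tag{17}$$

Moreover,

$$\kappa\|\dot z\|\le\rho\Psi+\frac{\kappa^2\|\dot z\|^2}{4\rho\Psi}=\rho\Psi-\frac{\kappa^2}{4}\frac d{dt}\log\Psi.$$

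Integrating, and using that $\Psi$ decreases, we obtain

$$\rho t\,W(z(t))^2\le\|z_0\|^2+\kappa^2\log\frac{W(z_0)}{W(z(t))}.$$

If the left-hand side is at least $1$, the logarithm is at most $\frac12\log(\rho t\,W(z_0)^2)$. In either case, (14) follows from $R\le2\kappa W$.

For a bounded trajectory, the first two claims of 3) follow from 1), (16), and Lemma 3. In this case $k_0$ can be chosen independently of time. Whenever $k>k_0$, the variable $\varepsilon$ increases while $\varepsilon(1+k^2)$ decreases, so $k$ decreases. Thus $k$ is bounded, and (13) gives $\|\dot z\|=\rho W\|\nabla W\|=O(\varepsilon)$. ■

No Lipschitz constant appears in (14). The last estimate in 3) shows that, along bounded trajectories, the division by $\varepsilon$ in (7) does not act as an unbounded gain.

We next treat convergence of the state. When $\Sigma$ is unbounded, so are the sublevel sets, and the usual compactness argument is unavailable. Instead, (17) shows that reaching a large radius $b$ requires a path of length at least of order $b^2$, whereas definability permits only length $O(b)$.

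*Theorem 3:* Suppose that $\Sigma\ne\emptyset$ and that one of the following holds.

1) $F$, $g$, and $\Phi$ are definable. This includes every SOCCVI with semialgebraic data.
2) $\mathcal K$ is a product of SOCs, $F$ and $g$ are real analytic, and $\Sigma$ is bounded.

Then every trajectory of (8) has finite length and converges to a point of $\{0\}\times\Sigma$.

*Proof:* In case 1), $\Psi$ is definable. For $b>0$, let $\Omega_b=\{z\in\Omega\mid\|z\|\le b\}$. For $s$ in the interval $I_b=\Psi(\Omega_b)$, put

$$\psi(b,s)=\inf\{\|\nabla\Psi(z)\|\mid z\in\Omega_b,\ \Psi(z)=s\}.$$

Theorem 1 shows that $\psi(b,s)>0$. Choose a definable map $\chi(b,s)\in\Omega_b$ with $\Psi(\chi)=s$ and $\|\nabla\Psi(\chi)\|\le2\psi(b,s)$.

By the facts recalled in Section II, there is an integer $n_0$, independent of $b$, with the following property. Apart from finitely many points, $I_b$ is a union of at most $n_0$ intervals on which every coordinate of $\chi(b,\cdot)$ is $C^1$ and monotone. Therefore

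$$\int_{I_b}\|\partial_s\chi\|\,ds\le2b(N+1)n_0.$$

Differentiating $\Psi(\chi)=s$ gives $1\le2\psi(b,s)\|\partial_s\chi\|$ on these intervals.

Now let $\ell(t)$ be the length of the trajectory on $[0,t]$, and let $b=b(t)=\max_{[0,t]}\|z\|$. Parametrizing the trajectory by its energy, we find

$$\ell(t)\le\int_{I_b}\frac{ds}{\psi(b,s)}\le c_1b(t),\qquad c_1=4(N+1)n_0.$$

On the other hand, (17) gives

$$b(t)^2\le\|z_0\|^2+2\kappa\ell(t)\le\|z_0\|^2+2\kappa c_1b(t).$$

Hence $b(t)$ and $\ell(t)$ are bounded. The trajectory converges, and Theorem 2 identifies its limit.

In case 2), the trajectory is bounded by Lemma 3. The restriction of $\Psi$ to a sufficiently large ball is definable, so the same length estimate applies. ■

## IV. Error Bound Condition and Exponential Stability Theorem

In [5], exponential stability is obtained from a nonsingular Jacobian, which forces the KKT point to be isolated. For (8), we can identify the exact condition.

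*Definition 1:* The *local error bound* holds at $\bar w\in\Sigma$ if there is $\beta>0$ such that

$$\operatorname{dist}(w,\Sigma)\le\beta\|A(0,w)\|\quad\text{for all }w\text{ near }\bar w.$$

Since $L(x,\mu,\lambda)-L(x,\mu,\hat\lambda)=\nabla g(x)(\lambda-\hat\lambda)$, this is equivalent to the usual error bound for the natural residual

$$S_0(w)=\big(L(w),\ h(x),\ \lambda-\Pi_{\mathcal K^*}(\lambda+g(x))\big).$$

*Theorem 4:* Let $\bar w\in\Sigma$ and $\bar z=(0,\bar w)$. The following are equivalent.

1) The local error bound holds at $\bar w$.
2) There are $\alpha,\delta>0$ such that $\|\nabla W(z)\|\ge\alpha$ for all $z\in\Omega$ with $\|z-\bar z\|\le\delta$.
3) There are $c_0,\theta,\delta'>0$ such that every trajectory with $\|z_0-\bar z\|+W(z_0)\le\delta'$ satisfies $W(z(t))\le c_0\exp(-\theta t)W(z_0)$ for all $t\ge0$.

Under these conditions, every trajectory having $\bar z$ as an accumulation point converges to $\bar z$ exponentially.

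*Proof:* *1) implies 2).* Suppose that $z_j\to\bar z$ in $\Omega$ and $\nabla W(z_j)\to0$. We omit the index $j$, and all asymptotic notation refers to this sequence. Let $d$ be as in Theorem 1; it is bounded.

Since $\partial_\varepsilon E$ is bounded and $\partial_\varepsilon W\to0$, formula (13) shows that $k$ stays bounded away from $0$ and $\infty$. Hence $\nabla_wE\to0$. By (12) and Lemma 3, $E/\omega\ge2/(1+\kappa^2)$. As $A\to0$, formula (11) gives $V^{\mathrm T}d\to0$. With $v=Gd_x-d_\lambda$, Lemma 2 then yields

$$|v|_D^2\le\langle V^{\mathrm T}d,d\rangle\to0.\tag{18}$$

Next, $\|A\|\le\kappa k\varepsilon=O(\varepsilon)$, so $\|A(0,w)\|=O(\varepsilon)$ by Lemma 1. The error bound provides $w'=(x',\mu',\lambda')\in\Sigma$ with $\|w-w'\|=O(\varepsilon)$. Put

$$u'=\lambda'+g(x'),\qquad\xi=\hat\lambda-\lambda'-D(u-u').$$

Since $\|u-u'\|=O(\varepsilon)$, Lemma 1 and (18) give $\langle v,\xi\rangle=o(\varepsilon)$.

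The points $w$, $w'$, and $(x,\mu,\hat\lambda)$ all tend to $\bar w$. Continuity of $J_xL$ and $Jg$, together with $L(w')=0$, gives

$$L(x,\mu,\hat\lambda)=M(x-x')+\nabla h\,(\mu-\mu')+G^{\mathrm T}(\hat\lambda-\lambda')+o(\varepsilon),$$

$$\hat\lambda-\lambda'=D\big(\lambda-\lambda'+G(x-x')\big)+\xi+o(\varepsilon).$$

Also, $h(x)=\nabla h^{\mathrm T}(x-x')$. Comparing with (9), we obtain

$$A(z)=V(w-w')+(G^{\mathrm T}\xi,\,0,\,-\xi)+o(\varepsilon).$$

Consequently,

$$\langle A,d\rangle=\langle V^{\mathrm T}d,w-w'\rangle+\langle v,\xi\rangle+o(\varepsilon)=o(\varepsilon).$$

However, (12) gives $\langle A,d\rangle\ge(k/2-c\varepsilon)\varepsilon$. This contradicts the positive lower bound on $k$.

*2) implies 3).* While the trajectory is in the ball of 2),

$$\dot W=-\|\nabla W\|\|\dot z\|\le-\alpha\|\dot z\|,\qquad\dot W\le-\rho\alpha^2W.\tag{19}$$

If $\|z_0-\bar z\|+W(z_0)/\alpha<\delta$, the first inequality prevents it from leaving the ball. The second then proves 3).

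A trajectory accumulating at $\bar z$ meets this entry condition at some time, because $W\to0$. From then on, its remaining length is at most $W(z(t))/\alpha$. It therefore converges to $\bar z$, with $\|z(t)-\bar z\|\le W(z(t))/\alpha$. This proves the final assertion.

*3) implies 1).* Let $w_0\notin\Sigma$ be near $\bar w$, and take $\varepsilon_0=\|A(0,w_0)\|$. By Lemma 1 and (7), $W(z_0)=O(\varepsilon_0)$, so 3) applies. Summing (15) over unit time intervals shows that the trajectory has length $O(\varepsilon_0)$. Its limit lies in $\{0\}\times\Sigma$, so $\operatorname{dist}(w_0,\Sigma)=O(\varepsilon_0)$. ■

*Corollary 2:* Every trajectory of (8) converges exponentially to a point of $\{0\}\times\Sigma$ in each of the following cases.

1) $S_0$ is differentiable with a nonsingular Jacobian at some KKT point. This is the setting of the exponential stability result in [5].
2) $\Sigma\ne\emptyset$, the local error bound holds at each point of $\Sigma$, and either $\Sigma$ is bounded or $F,g,\Phi$ are definable.
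3) $F$ and $g$ are affine, $\mathcal K=\mathbb R^m_+$, and $\Sigma\ne\emptyset$.

*Proof:* In case 2), Theorem 2 or 3 provides an accumulation point, and Theorem 4 applies. In case 1), the KKT point is isolated and satisfies the error bound. Since $\Sigma$ is convex, it is a singleton, so case 2) applies. In case 3), the data are semialgebraic and $S_0$ is piecewise affine. Such a map satisfies the local error bound at each of its zeros [23]. ■

## V. Tracking and Comparisons

### A. Time-Varying Problems

The grasping-force problem in [5] has data that change while the network runs. To model this, let the data depend on a parameter $\vartheta$, with $F$ jointly $C^1$ and $h,g$ jointly $C^2$. Consider

$$\dot z=-\rho\nabla_z\Psi(\vartheta(t),z),\tag{20}$$

where $\vartheta(t)$ is a $C^1$ curve in a compact set $P$ and $\|\dot\vartheta\|\le\eta$. The network does not use $\dot\vartheta$. We do not assume that a continuous path of solutions exists.

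*Theorem 5:* Suppose that Assumption 1 holds for each $\vartheta\in P$, and that the KKT sets $\Sigma_\vartheta$ are nonempty and have bounded union. For every $W_0>0$, there is a constant $c_2$ with the following property. If $\rho>c_2\eta$, every trajectory of (20) with initial value $W\le W_0$ exists for all $t\ge0$ and satisfies

$$\limsup_{t\to\infty}R\le c_2(\eta/\rho)^{1/3}.$$

Suppose, in addition, that there are $\beta,\delta>0$ such that $\operatorname{dist}(w,\Sigma_\vartheta)\le\beta\|A_\vartheta(0,w)\|$ whenever $\vartheta\in P$ and $\|A_\vartheta(0,w)\|\le\delta$. Then the exponent $1/3$ can be replaced by $1$.

*Proof:* The constant $\kappa$ is bounded on $P$. The set $Q=\{(\vartheta,z)\in P\times\Omega\mid W\le2W_0\}$ is also bounded. Otherwise, the proof of Lemma 3, along a subsequence with $\vartheta_j\to\bar\vartheta$, would produce a ray in $\Sigma_{\bar\vartheta}$.

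As in (11), $\nabla_\vartheta E=(E/\omega)(J_\vartheta A)^{\mathrm T}d$. Thus one constant $\Lambda$ bounds both $\|\nabla_zE\|$ and $\|\nabla_\vartheta E\|$ on $Q$.

If $k\ge4\Lambda+2$, then (13) gives $\|\nabla_zW\|^2\ge k^4/4\ge1+k$. For smaller $k$, we use Theorem 1. It follows that $\|\nabla_zW\|^2\ge c_3(1+k)W^2$ on $Q$, for some $c_3>0$. Hence

$$\dot W\le-\rho W\|\nabla_zW\|^2+2k\Lambda\eta\le(1+k)\big(2\Lambda\eta-c_3\rho W^3\big).$$

When $c_3\rho W_0^3>2\Lambda\eta$, the condition $W\le W_0$ is preserved. Global existence follows as in Theorem 2, and $\limsup W^3\le2\Lambda\eta/(c_3\rho)$. The first bound now follows from $R\le2\kappa W$.

Under the additional hypothesis, $\|\nabla_zW\|$ is bounded away from zero on $Q$. Otherwise, Theorem 1 gives a sequence with $\nabla_zW\to0$ and $W\to0$. A subsequence converges to some $(\bar\vartheta,0,\bar w)$ with $\bar w\in\Sigma_{\bar\vartheta}$. The first part of the proof of Theorem 4, with $w'\in\Sigma_{\vartheta_j}$, then gives a contradiction; its remainders are uniform by joint continuity of the derivatives.

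Thus $\|\nabla_zW\|^2\ge c_4(1+k)$ on $Q$ for some $c_4>0$, and $\dot W\le(1+k)(2\Lambda\eta-c_4\rho W)$. This proves the second bound. ■

### B. Comparisons With Other Gradient Networks

*Example 1:* Let $F(x)=x$, $g(x)=(x-1,-x-1)$, and $\mathcal K=\mathbb R_+^2$, so that $C=[-1,1]$. The only KKT point is the origin, and $JS_0$ is nonsingular there. By Corollary 2, every trajectory of (8) converges to it exponentially.

With $s_1=1-x$ and $s_2=1+x$, the energy of [5] is

$$\tfrac12\big(\varepsilon^2+(x+\lambda_1-\lambda_2)^2+\phi_1^2+\phi_2^2\big),\qquad\phi_i=\tfrac12\Big(s_i+\lambda_i-\sqrt{(\lambda_i-s_i)^2+\varepsilon^2}\Big).$$

It equals $1$ at $\varepsilon=x=0$, $\lambda_1=\lambda_2>2$. Near such a point, $\lambda_i-s_i>1$, so $\phi_i\ge s_i-\varepsilon^2/4$. Therefore

$$\tfrac12(\phi_1^2+\phi_2^2)\ge\phi_1+\phi_2-1\ge1-\varepsilon^2/2.$$

The energy is thus at least $1$ nearby, and all these points are spurious local minimizers.

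*Example 2:* Let $g\equiv-1$ and $\mathcal K=\mathbb R_+$. Let $F$ be smooth and nondecreasing, with $F(x)=x$ near $0$ and $F=1$ on $[1,\infty)$. Corollary 2 again applies.

Now consider any energy that depends on $x$ only through the values of the data and their derivatives. This includes the gradient networks in [3]–[5]. Its gradient flow has $\dot x=0$ whenever $x>1$. Hence no choice of complementarity function repairs these models. Some explicit dependence on $x$, such as that in $\gamma$, is necessary.

Finally, we show that the power of $t$ in the uniform bound (14) cannot be improved.

*Proposition 1:* For $0<\delta\le1$, let $F(x)=\delta(x-1)$, $g\equiv-1$, and $\mathcal K=\mathbb R_+$. Consider any gradient network with gain $\rho$ and a nonnegative $C^1$ energy, having $x$ among its state coordinates. Suppose that it starts at $x=0$ with energy at most $c_5\delta^2$, where $c_5$ is independent of $\delta$. Then, for every $t\ge1/(4c_5\rho)$, there is a $\delta$ for which

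$$|F(x(t))|\ge\frac1{4\sqrt{c_5\rho t}}.$$

*Proof:* Inequality (15) holds for every such network. With $\delta=(4c_5\rho t)^{-1/2}$, it gives $|x(t)|\le1/2$. Hence $|F(x(t))|\ge\delta/2$. ■

In this family, $L=F$, so $R\ge|F(x)|$. At $z_0=(\delta,0,0)$, the KKT error is $O(\delta)$. The proposition therefore applies to every energy that is $O(R^2)$ at these states, including (7) and the energy of [5]. The quantities $\kappa$, $\|z_0\|$, and $W(z_0)$ in (14) remain bounded over the family.

## VI. Conclusion

We have constructed a fixed gradient network that drives the KKT error to zero from every initial state in $\Omega$, for every problem that satisfies Assumption 1 and has a KKT point. Its worst-case rate is optimal up to a logarithm in the sense of Proposition 1. Its energy is locally exponentially stable exactly when the local error bound holds.

Two questions remain. We do not know whether the logarithm in (14) is necessary. We have also not proved that the state converges to a single point for arbitrary smooth data; our results on that question use definability, analyticity with a bounded KKT set, uniqueness, or an error bound at an accumulation point.
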